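# Causal Discovery with Arbitrary Flow Architectures: Generic Identifiability Is Equivalent to Non-Universality

Claude

*Autonomous unpublished manuscript*

***Abstract*—Normalizing flows promise causal discovery without restrictive functional forms, yet a flow that can fit everything also fits the wrong causal direction. In this paper, we determine exactly how expressive the flows may be. Take any architecture that is closed under composition and inversion, on variables of any type. If it can approximate every density, then all Markov equivalent graphs fit the data arbitrarily well. If it cannot, then for every causal graph and every choice of flows, the whole graph is identifiable for an open and dense set of noise densities. No smoothness, monotonicity, faithfulness or small-noise condition is needed. A variance score on conditional densities recovers the graph from one estimate of the joint density. An architecture that contains the additive coupling layers is on the identifiable side exactly when it conserves the normalized variance of conditional density values. In that case this single statistic identifies the causal order with probability one under random perturbations of the noise.**

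## I. Introduction

Causal discovery seeks the graph behind a set of variables from observational data. Conditional independence tests leave a Markov equivalence class undecided. Unrestricted structural equations do no better, because any conditional distribution can be generated from independent noise [9]. The usual remedy is to restrict how the noise enters. Identifiability has been proved for additive noise [8, 13], post-nonlinear models [18], location-scale noise and affine flows [10, 11, 16], and shifts or permutations of discrete noise [6, 12]. Each class has needed its own argument. Xi et al. [17] proposed more flexible flow mechanisms and observed that a general analysis of identifiability, if there is one, may need new techniques.

In this paper, we give such an analysis for all architectures that are closed under composition and inversion. Our starting point is the work of Ren et al. [14], who fit one flow to a joint density and compare the variance of conditional density values (Vcd) in the two directions. Their aim is a criterion that tolerates complex mechanisms, any variable type and any density estimator. Their guarantee covers two scalar variables in the limit of vanishing noise, with a monotone mechanism that satisfies a covariance condition. We ask which flow mechanisms allow this aim to be met at a fixed noise level and on a general graph. The answer is that universality is the only obstruction.

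The paper makes three contributions.

- We prove that an architecture generically identifies the causal graph if and only if it is not a universal density approximator (Theorem 1).
- We classify the architectures that contain the additive coupling layers. The identifiable ones are those that conserve the normalized Vcd, and for them identifiability holds almost surely (Theorems 2 and 3).
- We give a score that recovers the graph from any sufficiently accurate estimate of the joint density (Corollary 1).

## II. Preliminaries

This section fixes the notation for flows and for causal models built from them.

### A. Flow-based Model

Let $\mathcal X$ be a standard Borel space with a $\sigma$-finite measure $\mu$, for example $\mathbb R^m$ with Lebesgue measure or a countable set with counting measure. A *flow* is a Borel bijection $g$ such that $g$ and $g^{-1}$ preserve null sets. If $N$ has density $p$, then $g(N)$ has density

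$$gp:=(p\circ g^{-1})\,\frac{d(\mu\circ g^{-1})}{d\mu}. \tag{1}$$

The same formula defines $g\sigma$ for any $\sigma\in L^1$, and $\int w\,(g\sigma)=\int (w\circ g)\,\sigma$ for bounded $w$. If $F$ is positively homogeneous of degree one, then $\int F(g\sigma_1,g\sigma_2)=\int F(\sigma_1,\sigma_2)$. In particular, flows preserve the $L^1$ distance and the Hellinger distance $H(p,q)=\|\sqrt p-\sqrt q\|_2$. These satisfy $H^2\le\|p-q\|_1\le 2H$.

An *architecture* is a group $G$ of flows, such as all finite compositions of given layers and their inverses. It defines the pseudometric

$$H_G(p,q)=\inf_{g\in G}H(p,gq).$$

We write $p\sim q$ when $H_G(p,q)=0$. The classes of this equivalence relation are closed and $G$-invariant. The architecture is *universal* if there is only one class. Equivalently, its flows can carry one base density arbitrarily close to every density in total variation.

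For a bounded function $u$, the *reweighting* of $p$ is $T_up=e^up/\int e^up$. Directly from the definition,

$$T_uT_w=T_{u+w},\qquad T_u(gp)=g\,T_{u\circ g}\,p,\qquad H(T_up,T_uq)\le 2e^{\|u\|_\infty}H(p,q). \tag{2}$$

### B. Causal Discovery

Let $X_i$ take values in a space $(\mathcal X_i,\mu_i)$ with architecture $G_i$, for $i=1,\dots,d$. A *flow causal model* on a directed acyclic graph $D$ is

$$X_i=g_{i,X_{\mathrm{pa}(i)}}(N_i),\qquad g_{i,x}\in G_i. \tag{3}$$

The noises $N_i$ are independent with densities $\gamma_i$, and $(x,n)\mapsto g_{i,x}(n)$ is Borel. The dependence on the parents is otherwise arbitrary. The joint density is $P=\prod_i k_i(x_i\,|\,x_{\mathrm{pa}(i)})$, where $k_i(\cdot\,|\,x)=g_{i,x}\gamma_i$.

We call the model *identifiable* if $P$ has positive Hellinger distance from the set of all flow causal models, with the same architectures, whose graph does not contain $D$. Then $D$ is the unique smallest graph that fits $P$, even if competing models may use limits of ever deeper flows.

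A set $A$ of nodes is *ancestral* if it contains the parents of its members. A *sink of $A$* is a member with no child in $A$.

## III. Proposed Method

The Vcd of a density $p$ is the variance of the value $p(N)$ for $N\sim p$ [14]. We first remove its dependence on units.

**Definition 1:** The *normalized Vcd* of a bounded density $p$ is

$$\kappa(p):=\frac{\mathrm{Var}[p(N)]}{(\mathbb E[p(N)])^2}=\frac{\int p^3}{(\int p^2)^2}-1. \tag{4}$$

A flow with constant Jacobian determinant only rescales $p(N)$, so it conserves $\kappa$. For such mechanisms, the normalized Vcd of the effect given the cause does not vary with the cause, whatever the noise level.

For a general architecture, we measure all the variation of the conditional density that its flows cannot explain. Put

$$\Delta(p,q)=1-\langle\sqrt p,\sqrt q\rangle^2,\qquad \Delta_G(p,q)=\inf_{g\in G}\Delta(p,gq).$$

**Definition 2:** Let $i,j$ be distinct members of a set $A$ of nodes, and let $P(\cdot\,|\,x_{A\setminus i})$ be the conditional density of $X_i$. The *variance modulo flows* and the *dependence score* are

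$$V_A(i):=\inf_{\gamma}\ \mathbb E\big[\Delta_{G_i}\big(P(\cdot\,|\,X_{A\setminus i}),\gamma\big)\big], \tag{5}$$

$$W_A(i,j):=\inf_{k}\ \mathbb E\big[\Delta\big(P(\cdot\,|\,X_{A\setminus i}),k(\cdot\,|\,X_{A\setminus\{i,j\}})\big)\big]. \tag{6}$$

Here $\gamma$ ranges over densities and $k$ over conditional densities.

If $i$ is a sink of an ancestral set $A$, then $P(\cdot\,|\,x_{A\setminus i})=g_{i,x_{\mathrm{pa}(i)}}\gamma_i$. Hence

$$V_A(i)=0,\qquad W_A(i,j)=0\quad\text{for } j\notin\mathrm{pa}(i). \tag{7}$$

**Definition 3:** The *margin* $\Gamma$ of a model is the minimum, over ancestral sets $A$, of the following numbers: $\sqrt{V_A(i)}$ for each non-sink $i$ of $A$, and $\sqrt{W_A(i,j)}$ for each sink $i$ of $A$ and $j\in\mathrm{pa}(i)$. A graph without edges has $\Gamma=\infty$.

### A. Assumptions

We make three assumptions on the true model.

1) The data follow (3). In particular, there are no hidden confounders.
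2) Each noise density is positive almost everywhere.
3) Each edge matters: for $j\in\mathrm{pa}(i)$, the function $k_i$ is not almost everywhere equal to a function free of $x_j$.

Assumption 3) is causal minimality [13]. Competing models need not satisfy 2) or 3).

### B. Theory

The theory rests on the following lemma. It says that two different densities cannot remain equivalent under all small common reweightings, unless all densities are equivalent.

**Lemma 1:** Let $G$ be a non-universal architecture, and let $p_0\ne p_1$ be positive densities. For every $\epsilon>0$ there is a function $u$ with $\|u\|_\infty\le\epsilon$ and $T_up_0\not\sim T_up_1$.

The scores have the following basic properties.

**Lemma 2:** The quantities $\sqrt{V_A(i)}$ and $\sqrt{W_A(i,j)}$ are 1-Lipschitz functions of the joint density in Hellinger distance. We have $V_A(i)=0$ if and only if the densities $P(\cdot\,|\,X_{A\setminus i})$ almost surely lie in one class. We have $W_A(i,j)=0$ if and only if $X_i$ and $X_j$ are independent given $X_{A\setminus\{i,j\}}$.

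These lemmas lead to our main result. All proofs are given in the Appendix.

**Theorem 1:**

(a) Suppose that no $G_i$ is universal. For every model satisfying assumptions 1)–3) and every $\epsilon>0$, there are functions $u_i$ with $\|u_i\|_\infty\le\epsilon$ such that the model with the same graph, the same flows and noise densities $T_{u_i}\gamma_i$ satisfies 1)–3) and has positive margin. On Euclidean spaces, the $u_i$ can be chosen smooth and compactly supported.

(b) A model on $D$ with margin $\Gamma>0$ is identifiable. Its Hellinger distance from every model whose graph does not contain $D$ is at least $\Gamma$.

(c) If $G_j$ is universal, then no two-variable model with graph $j\to i$ is identifiable. If all $G_i$ are universal, then for every graph $D'$ that is Markov equivalent to $D$, every model on $D$ is a Hellinger limit of models on $D'$.

By Lemma 2, a positive margin is an open condition. So fix any graph and any flows from non-universal architectures. Among the noise densities satisfying 2) and 3), those with positive margin form an open and dense set. This holds both in total variation and in the finer topology of uniform relative error.

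We next decide on which side the common architectures fall. An *additive coupling layer* [3] on $\mathbb R^m$ is a map $x\mapsto x+t(x_{-l})e_l$, where $e_l$ is a coordinate vector. We say that $G$ *contains the additive couplings* if, for each $l$, every measurable function $t$ is an almost everywhere limit of functions whose layers belong to $G$. Smooth neural networks of unrestricted width suffice.

**Theorem 2:** Let $m\ge2$, and let $G$ be an architecture of $C^1$ diffeomorphisms of $\mathbb R^m$ that contains the additive couplings. The following are equivalent.

(i) $G$ is not universal.

(ii) Every $g\in G$ has a constant Jacobian determinant.

(iii) Every $g\in G$ conserves $\kappa$ on bounded, compactly supported densities.

Thus adding even one fixed layer with a non-constant determinant destroys identifiability. On the identifiable side, $\kappa$ alone finds the sinks, and genericity holds in the sense of probability.

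To state this, let $C_0$ be the space of continuous functions that vanish at infinity. A *random reweighting* is a series $u=\sum_l\theta_l\phi_l$ that converges uniformly almost surely, where the $\phi_l$ have dense span in $C_0$ and the $\theta_l$ are independent with Lebesgue densities. Gaussian series of arbitrarily small amplitude are examples.

**Theorem 3:** Let each $G_i$ consist of diffeomorphisms of $\mathbb R^{m_i}$ with constant Jacobian determinant. Take a model satisfying 1)–3) whose noise densities are bounded and whose determinants $|\det Dg_{i,x}|$ are bounded away from zero. Replace each $\gamma_i$ by $T_{u_i}\gamma_i$, with independent random reweightings $u_i$. Then, with probability one, the margin is positive, and for every ancestral set $A$ and every $i\in A$,

$$i\text{ is a sink of }A\iff \kappa\big(P(\cdot\,|\,x_{A\setminus i})\big)\text{ is almost everywhere constant.} \tag{8}$$

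### C. Flow-based Causal Discovery Algorithm

Algorithm 1 removes one sink at a time, as in [13]. As in [14], the joint density is estimated only once. That estimator may be universal, since the architectures $G_i$ enter only through the score.

---
**Algorithm 1** Causal Discovery from One Density Estimate

**Input:** A joint density estimate $\widehat P$; architectures $G_1,\dots,G_d$; a threshold $\tau$
**Output:** A directed acyclic graph

1. Set $A\leftarrow\{1,\dots,d\}$.
2. While $|A|>1$:
   - choose $i\in A$ that minimizes $V_A(i)$, computed from $\widehat P$;
   - add the edge $j\to i$ for each $j\in A\setminus i$ with $W_A(i,j)>\tau^2$;
   - set $A\leftarrow A\setminus i$.
---

**Corollary 1:** If $H(\widehat P,P)\le\tau<\Gamma/2$, then Algorithm 1 returns $D$. It uses $O(d^2)$ score evaluations.

The order of removal does not depend on $\tau$. Hence, when $\Gamma>0$, every density estimator that is consistent in total variation yields a consistent estimate of a causal order.

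### D. General Remarks

The closest results are the identifiability theorems for particular classes [6, 8, 10–13, 16]. Under their hypotheses, they describe the exceptional models more precisely than we do. For example, [8] confines the exceptional log-densities of the cause to a three-dimensional space. The arguments for continuous variables use the explicit form of the mechanism, typically through a differential equation. Lemma 1 uses only the group property, so it also applies to infinite-dimensional and non-smooth architectures.

Several ingredients come from earlier work. Theorem 1(c) is the familiar consequence of universality [9]. The score (5) follows the idea of Fonollosa [7], who measures the variability of standardized conditional distributions. Dance and Bloem-Reddy [2] use transformation groups for causal inference when the order is known. Draxler et al. [5] showed that constant-Jacobian flows are not universal in Kullback–Leibler divergence, and that a learned one-dimensional layer repairs this. Theorem 2 adds that any fixed layer with a non-constant determinant suffices when it can be reused. The proof of Lemma 1 uses the notion of a proximal normal from nonsmooth analysis [1].

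The results have three limits. (i) For a general architecture, genericity is topological, and we give no lower bound on the margin. (ii) We make no claim about the cost of evaluating a score. (iii) Post-nonlinear models with an unknown outer function [18] do not form a group and are not covered.

## IV. Examples

### A. Identifiable Architectures

To apply Theorem 1, it is enough to find one non-constant quantity that takes equal values on equivalent densities. Any invariant of $G$ that is continuous in total variation will do. So will $\kappa$ for constant-Jacobian flows, by (17) in the Appendix. Table I lists examples.

**TABLE I. Non-universal architectures.**

| Architecture | Causal model | Conserved quantity |
|---|---|---|
| Translations | Additive noise [8, 12] | Law of $p(N)$ |
| Affine maps | Location-scale noise [10, 11, 16] | $\kappa$ |
| Permutations of a finite set | Uniform channel [6] | Sorted probabilities |
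| Constant-Jacobian maps | Conditional NICE [3], GIN [15] and Hamiltonian flows, with linear layers, at any depth | $\kappa$ |
| Coordinatewise increasing diffeomorphisms of $\mathbb R^m$, $m\ge2$ | Parent-dependent marginals with a fixed copula | Kendall's tau |
| Möbius maps of the line | $\dfrac{a(X)N+b(X)}{c(X)N+d(X)}$ | Law of the cross-ratio of four independent draws |

To our knowledge, identifiability is new for the last three rows. Different rows may be used at different nodes of one graph. In contrast, Theorem 2 shows that affine coupling flows [4] of unrestricted depth are universal.

### B. Necessity of the Hypotheses

Exceptional noise densities do occur. A linear Gaussian pair is an additive noise model in both directions.

Closure under composition is also needed. Consider the increasing Lipschitz bijections of $[0,1]$ with slopes in $[1/2,2]$. The images of any base density under these maps are uniformly integrable, so they are not dense. However, a joint density on $[0,1]^2$ with values in $[0.8,1.25]$ has conditional quantile functions in this family in both directions. A dependent density with values in $[0.9,1.1]$ therefore stays reversible under all small reweightings.

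## V. Conclusion

We have characterized the flow architectures that support causal discovery. An architecture generically identifies the causal graph exactly when there is some density that it cannot approximate. For architectures containing the additive couplings, this means conserving the normalized variance of conditional density values. Quantitative margins and hidden confounders are natural subjects for further work.

## Appendix. Proofs

### A. Proof of Lemma 1

Suppose, for a contradiction, that

$$T_up_0\sim T_up_1\quad\text{whenever }\|u\|_\infty\le\epsilon. \tag{9}$$

We will find a bounded direction that is normal to a class and follow the Hellinger great circle in that direction. Along this circle, (9) forces an identity that can hold only if $p_0=p_1$.

**Step 1: a nearby density lies in another class.** We claim that $T_vp_0\not\sim p_0$ for some $v$ with $\|v\|_\infty\le\epsilon/3$.

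Suppose not, and let $q\sim p_0$, say $q=\lim g_np_0$. For $\|v\|_\infty\le\epsilon/3$, (2) gives $T_vq=\lim g_nT_{v\circ g_n}p_0\sim p_0$. By iteration, the class of $p_0$ contains $T_up_0$ for every bounded $u$. These densities are dense: for any target $q$, take $e^u$ to be $q/p_0$ truncated to $[1/n,n]$. So $G$ is universal, which is excluded. Fix $v$ as claimed.

**Step 2: a bounded normal direction.** We claim that there are $p\in\{p_0,T_vp_0\}$, a constant $C$, positive numbers $\delta_n\to0$ and functions $s_n$ such that $|s_n|\le C$, $\int s_np=0$, $\int s_n^2p=1$ and

$$\langle s_n\sqrt p,\sqrt{gp}\,\rangle\le C\,H(p,gp)^2+\delta_n\quad\text{for all }g\in G. \tag{10}$$

For positive densities, define $c(q,q')=\int qq'/(q+q')$. This is unchanged when one flow acts on both arguments, and

$$2-4c(q,q')=\int\frac{(q-q')^2}{q+q'}\ge H(q,q')^2.$$

By Step 1, $c^*:=\sup_g c(p_0,gT_vp_0)$ therefore lies in $(0,1/2)$. Choose $q_n=g_nT_vp_0$ with $c(p_0,q_n)\ge c^*-1/n$, and put $\beta_n=q_n/(p_0+q_n)$.

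For fixed $y>0$, let $f(x)=x^2y/(x^2+y)$ and $\beta=y/(x^2+y)$. Then $f'(x)=2x\beta^2$ and $f''(x)=2\beta^2(4\beta-3)\ge-1/2$. Taylor's inequality at $x=\sqrt{p_0}$, with $y=q_n$, gives for every $g\in G$

$$c^*\ge c(gp_0,q_n)\ge c^*-\tfrac1n+2\langle\beta_n^2\sqrt{p_0},\sqrt{gp_0}-\sqrt{p_0}\rangle-\tfrac14H(p_0,gp_0)^2.$$

Let $e_n=\int\beta_n^2p_0\le1$. Since $1-\langle\sqrt{p_0},\sqrt{gp_0}\rangle=\frac12H(p_0,gp_0)^2$, we obtain

$$\langle(\beta_n^2-e_n)\sqrt{p_0},\sqrt{gp_0}\rangle\le H(p_0,gp_0)^2+\tfrac1n.$$

If the variance of $\beta_n^2$ under $p_0$ does not tend to zero, pass to a subsequence on which it is bounded below and divide by the standard deviation. This gives (10) with $p=p_0$.

The same inequality holds with $(q_n,1-\beta_n)$ in place of $(p_0,\beta_n)$. So if the variance of $(1-\beta_n)^2$ under $q_n$ does not tend to zero, pulling back by $g_n$ gives (10) with $p=T_vp_0$.

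It remains to exclude that both variances tend to zero. We have $\int\beta_np_0=\int(1-\beta_n)q_n\to c^*$. In that case it follows that $\int|\beta_n-c^*|p_0\to0$ and $\int|1-\beta_n-c^*|q_n\to0$. Since $p_0q_n/(p_0+q_n)\le\min(p_0,q_n)$,

$$(1-2c^*)\,c(p_0,q_n)\le\int|\beta_n-c^*|\,p_0+\int|1-\beta_n-c^*|\,q_n\to0.$$

This contradicts $0<c^*<1/2$, and the claim is proved.

**Step 3: a first-order expansion along the circle.** Write $p=T_{u_0}p_0$ with $u_0\in\{0,v\}$, and set $r=T_{u_0}p_1/p$. Then $r$ is positive and non-constant, and $\int rp=1$. Define

$$a_n=\cos t+s_n\sin t,\qquad b_n=s_n\cos t-\sin t.$$

Then $\int a_n^2p=\int b_n^2p=1$, $\int a_nb_np=0$ and $a_n\cos t-b_n\sin t=1$. Choose $t_0\in(0,1)$, independent of $n$, such that for $0<t\le t_0$

$$a_n>0,\qquad|\log a_n^2|\le\epsilon/3,\qquad\tfrac12\cos t-C\sin t\ge\tfrac14.$$

Fix such a $t$. Suppressing the index $n$ on the left-hand sides, put

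$$q=a_n^2p,\qquad\sigma=a_nb_np,\qquad q'=ra_n^2p/\lambda_n,\qquad\text{where }\lambda_n=\textstyle\int ra_n^2p.$$

The densities $q$ and $q'$ are the reweightings of $p_0$ and $p_1$ by $u_0+\log a_n^2$. Hence (9) gives

$$T_wq\sim T_wq'\quad\text{whenever }\|w\|_\infty\le\epsilon/3. \tag{11}$$

For a density $f$, let $\Phi(f)=\sup_{g\in G}\langle\sqrt f,\sqrt{gp}\rangle$. This function is $G$-invariant and 1-Lipschitz for $H$, so $|\Phi(f)-\Phi(f')|\le H_G(f,f')$. By (10) and the choice of $t_0$,

$$\langle\sqrt q,\sqrt{gp}-\sqrt p\rangle\le-\tfrac14H(p,gp)^2+\delta_n.$$

By Cauchy–Schwarz and the inequality $xy-y^2/4\le x^2$, we get $\langle\sqrt f,\sqrt{gp}-\sqrt p\rangle\le H(f,q)^2+\delta_n$. Therefore

$$0\le\Phi(f)-\langle\sqrt f,\sqrt p\rangle\le H(f,q)^2+\delta_n. \tag{12}$$

Let $\|w\|_\infty\le1$ and $0<\rho\le1$. Pointwise, with an absolute constant in the error term,

$$\sqrt{T_{\rho w}q}=\sqrt q\,\Big(1+\tfrac\rho2\big(w-\textstyle\int wq\big)+O(\rho^2)\Big).$$

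Also $\sqrt{qp}=q\cos t-\sigma\sin t$ and $\int\sigma=0$. Substituting in (12) yields

$$\Phi(T_{\rho w}q)=\cos t-\frac{\rho\sin t}{2}\int w\sigma+O(\rho^2+\delta_n), \tag{13}$$

uniformly in $w$ and $n$.

**Step 4: a flow that carries $q$ to $q'$ must preserve $\sigma$.** By (11) with $w=0$, there is $h\in G$ with $H(hq,q')\le\delta_n$. Take $\rho=\sqrt{\delta_n}$, with $n$ so large that $\rho\le\min(1,\epsilon/3)$. By (11) and (2), for every $\|w\|_\infty\le1$,

$$\Phi(T_{\rho w}q)=\Phi(T_{\rho w}q')=\Phi\big(T_{\rho w}(hq)\big)+O(\delta_n)=\Phi(T_{\rho\,w\circ h}\,q)+O(\delta_n).$$

Apply (13) to $w$ and to $w\circ h$. This gives $|\int w\,(\sigma-h\sigma)|=O(\sqrt{\delta_n}/\sin t)$, uniformly in $w$. Hence

$$\|hq-q'\|_1\to0,\qquad\|h\sigma-\sigma\|_1\to0\qquad(n\to\infty). \tag{14}$$

For $x\ge0$ and $R>0$, define $\Psi_R(x,y)=\max_{|z|\le R}(2zy-z^2x)$. This function is Lipschitz and positively homogeneous of degree one, and $0\le\Psi_R(x,y)\le2R|y|$. For $x>0$ it is nondecreasing in $R$, and it equals $y^2/x$ once $R\ge|y|/x$.

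Fix $R\ge\sup_n\|b_n/a_n\|_\infty$, which is finite. Then

$$\int\Psi_R(hq,h\sigma)=\int\Psi_R(q,\sigma)=\int b_n^2p=1.$$

By (14), $\int\Psi_R(q',\sigma)\to1$. That is,

$$\int\Psi_R\big(ra_n^2/\lambda_n,\;a_nb_n\big)\,p\to1. \tag{15}$$

**Step 5: the contradiction.** The laws of $(s_n,r)$ under $p$ are tight. Pass to a subsequence, independent of $t$, along which they converge weakly to the law of a pair $(\bar s,\bar r)$. Then $|\bar s|\le C$, $\mathbb E\bar s^2=1$, and $\bar r$ has the law of $r$. Put $\bar a_t=\cos t+\bar s\sin t$ and $\bar b_t=\bar s\cos t-\sin t$. For $0<t\le t_0$ we have $\bar a_t\ge e^{-\epsilon/6}$.

By uniform integrability, $\lambda_n\to\lambda:=\mathbb E[\bar r\bar a_t^2]>0$. The function $\Psi_R$ is continuous, and it is bounded on the relevant range. So (15) gives $\mathbb E\,\Psi_R(\bar r\bar a_t^2/\lambda,\bar a_t\bar b_t)=1$. Letting $R\to\infty$ and using monotone convergence,

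$$\mathbb E\big[\bar r\,\bar a_t^2\big]\;\mathbb E\big[\bar b_t^2/\bar r\big]=1\qquad\text{for }0<t\le t_0. \tag{16}$$

The constant $1$ is a linear combination of $\bar b_t$ for two different values of $t$. Hence $\mathbb E[1/\bar r]<\infty$. Both factors in (16) are thus trigonometric polynomials, and (16) holds for all real $t$. Multiplying the cases $t=0$ and $t=\pi/2$ gives

$$\Big(\mathbb E[\bar r]\,\mathbb E[1/\bar r]\Big)\Big(\mathbb E[\bar r\bar s^2]\,\mathbb E[\bar s^2/\bar r]\Big)=1.$$

By Cauchy–Schwarz, each bracket is at least $1$. So the first equals $1$, which forces $\bar r$ to be constant. This contradicts $p_0\ne p_1$. □

### B. Proof of Lemma 2

Write $Z=X_{A\setminus i}$, and let $P_A$ and $P_Z$ be the marginal densities. For a fixed $\gamma$, the number $P_Z(z)\,\Delta_{G_i}(P(\cdot|z),\gamma)$ is the squared $L^2$ distance from $\sqrt{P_A(\cdot,z)}$ to the cone $\{c\sqrt{g\gamma}:c\ge0,\ g\in G_i\}$. Distance to a set is 1-Lipschitz. By Minkowski's inequality, the square root of the expectation in (5) is therefore 1-Lipschitz in $\sqrt{P_A}$. The infimum over $\gamma$ keeps this property, and marginalization does not increase $H$. The same proof applies to (6), with the ray through $\sqrt{k(\cdot\,|\,x_{A\setminus\{i,j\}})}$ in place of the cone.

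Both "if" statements are immediate. For the converses, note that $H^2\le2\Delta$. If $Z'$ is an independent copy of $Z$, the triangle inequality gives

$$\mathbb E\,H_{G_i}\big(P(\cdot|Z),P(\cdot|Z')\big)\le2\sqrt{2V_A(i)}.$$

If $V_A(i)=0$, Fubini's theorem puts almost all the conditional densities in one class.

For $W$, form $Z'$ by redrawing $X_j$ from its conditional law given $X_{A\setminus\{i,j\}}$. The same bound holds with $H$ and $W_A(i,j)$. So $W_A(i,j)=0$ implies that $P(\cdot|Z)$ is almost surely a function of $X_{A\setminus\{i,j\}}$. □

### C. Proofs of Theorem 1 and Corollary 1

**Part (a).** Under assumption 2), $P$ is positive almost everywhere. By Lemma 2, assumption 3) is then equivalent to positivity of the $W$-scores in Definition 3. It remains to make the $V$-scores positive.

Fix an ancestral set $A$ and a non-sink $i$ of $A$. Let $Z=X_{A\setminus i}$, which includes the parents of $i$, and let $g_z$ be the flow of node $i$ at the parent values in $z$. The conditional density of $N_i$ given $Z=z$ is the positive density

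$$\pi_z=g_z^{-1}P(\cdot\,|\,z).$$

We first show that $\pi_z$ is not the same for almost all $z$. Otherwise $\pi_z=\gamma_i$, and so $P(x_i|z)=k_i(x_i|x_{\mathrm{pa}(i)})$. But as a function of $x_i$, the density $P(x_i|z)$ is proportional to $k_i\prod_ck_c$, where $c$ runs over the children of $i$ in $A$. So $\prod_ck_c$ is free of $x_i$. List these children in topological order, and integrate out their variables from the last to the second. Each integration replaces one factor by $1$. The factor of the first child is thus free of $x_i$, contrary to assumption 3).

Now replace $\gamma_i$ by $T_u\gamma_i$. This multiplies the joint law of the noises by a constant times $e^{u(N_i)}$. Null sets are unchanged, $\pi_z$ becomes $T_u\pi_z$, and the conditional density of $X_i$ becomes $g_zT_u\pi_z\sim T_u\pi_z$.

Fix $\eta>0$. Choose a countable subset $\mathcal U$ of the ball $\{\|u\|_\infty\le\eta\}$ such that every member of the ball is an almost everywhere limit of members of $\mathcal U$. This is possible because $L^1(\gamma_i\,d\mu_i)$ is separable. On a Euclidean space, we can take $\mathcal U\subset C_c^\infty$.

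Suppose that every $u\in\mathcal U$ gives $V_A(i)=0$. By Lemma 2 and countability, there is a set of full measure such that $T_u\pi_z\sim T_u\pi_{z'}$ for all $z,z'$ in it and all $u\in\mathcal U$. By dominated convergence, the same holds for all $u$ in the ball. This set contains $z,z'$ for which $\pi_z$ and $\pi_{z'}$ are positive and different, which contradicts Lemma 1. So some $u\in\mathcal U$ gives $V_A(i)>0$.

This reweighting multiplies $P$ by a factor between $e^{-2\eta}$ and $e^{2\eta}$. For small $\eta$, Lemma 2 shows that all scores that were positive remain positive. We treat the finitely many pairs $(A,i)$ in turn, with values of $\eta$ that are small enough and sum to at most $\epsilon$. The resulting model has positive margin and satisfies 1)–3).

**Part (b).** Let $P'$ come from a model on $D'$ with $H(P,P')<\Gamma$. Let $A$ be ancestral in both graphs, starting with the set of all nodes. Let $i$ be a sink of $A$ in $D'$. By (7) for $P'$ and by Lemma 2, the scores of $P$ satisfy $\sqrt{V_A(i)}<\Gamma$, and $\sqrt{W_A(i,j)}<\Gamma$ for every $j$ that is not a parent of $i$ in $D'$.

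By the definition of $\Gamma$, the node $i$ is a sink of $A$ in $D$, and each of its parents in $D$ is a parent in $D'$. The set $A\setminus i$ is again ancestral in both graphs. Induction gives $D\subseteq D'$.

**Part (c).** Let $G_j$ be universal. Fix a density $\gamma$ and flows $g_n\in G_j$ such that $\{g_n\gamma\}$ is dense. Given a conditional density $k(\cdot|z)$ and $\eta>0$, let $n(z)$ be the first index with $\|g_n\gamma-k(\cdot|z)\|_1<\eta$. Then $g_{n(z)}$ is a measurable mechanism that approximates $k$ uniformly in $z$. A root node can be given any density by using the identity flow.

Now factorize $P$ along the reversed edge, or along $D'$, and approximate each factor in this way. The total $L^1$ error is at most $d\eta$. □

**Corollary 1.** Suppose that the current set $A$ is ancestral. By (7) and Lemma 2, the estimated value of $\sqrt{V_A(i)}$ is at most $\tau$ for a sink. It is at least $\Gamma-\tau>\tau$ for a non-sink. So the algorithm selects a sink. The same bounds for $\sqrt{W_A(i,j)}$ show that it finds exactly the parents of that sink. Since $A\setminus i$ is ancestral, induction completes the proof. □

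### D. Proof of Theorem 2

We first show that, for an architecture of constant-Jacobian flows in any dimension and for bounded densities,

$$p\sim q\ \Longrightarrow\ \kappa(p)=\kappa(q). \tag{17}$$

Let $p_n=g_np\to q$ in $L^1$, and let $J_n=|\det Dg_n|$. For bounded continuous $\psi$, we have $\int\psi(p_n)p_n\to\int\psi(q)q$. This says that $p(N)/J_n$, with $N\sim p$, converges in law to $q(N')$, with $N'\sim q$. Both $p(N)$ and $q(N')$ lie in $(0,\infty)$ almost surely, so $J_n$ has a limit point $J\in(0,\infty)$. Then $q(N')$ has the law of $p(N)/J$, which gives (17).

**(ii) implies (i) and (iii).** The value $\kappa(p)$ is zero exactly when $p$ is uniform on some set. So $\kappa$ is not constant, and both implications follow from (17).

**(iii) implies (ii).** Each $g$ must carry the uniform density on any ball to a uniform density. Its Jacobian determinant is therefore constant on every ball.

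**(i) implies (ii).** Suppose that $J=|\det Dg|$ is non-constant for some $g\in G$. We show that $G$ is universal.

Let $\bar G$ be the group of all flows $f$ such that $fp\sim p$ for every $p$. It contains $G$. It also contains every measurable additive coupling layer. Indeed, if $t_n\to t$ almost everywhere, the images of a continuous density converge almost everywhere, and hence in $L^1$ by Scheffé's lemma. Continuous densities are dense.

*Rearranging.* Fix a grid of congruent cubes. A measurable coupling layer can advance one row of cubes by one step and fix all other cubes. Take two rows, parallel to different axes, that meet in one cube. The commutator of their shifts is a 3-cycle of that cube and two of its neighbors. The supports of these 3-cycles connect the grid, so they generate all even permutations of finitely many cubes.

Parity can be corrected by exchanging two empty cubes. Hence any two finitely supported step densities on the grid that are rearrangements of each other are equivalent. Now approximate measurable sets by unions of cubes. It follows that the class of a simple density $\sum_lh_l\mathbf 1_{E_l}$, with disjoint $E_l$, depends only on the heights $h_l$ and the volumes $|E_l|$. In particular, $\bar G$ contains every volume-preserving flow.

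*Changing heights.* Since $J$ is continuous and non-constant, the ratios $\lambda=J(a)/J(b)$ fill a neighborhood of $1$. Fix such a ratio $\lambda\ne1$ and $\eta\in(0,1/2)$. Let $\omega$ exchange, by translation, two disjoint congruent cubes $Q_a,Q_b$ centered at $a,b$. The flow $f=g\omega g^{-1}$ lies in $\bar G$ and is the identity outside $g(Q_a)\cup g(Q_b)$. If the cubes are small enough, it carries $g(Q_a)$ to $g(Q_b)$ while multiplying density values by factors in $[\lambda(1-\eta),\lambda(1+\eta)]$.

Take a piece of a simple density with height $h$, mass $w$ and volume at most $|g(Q_a)|$. Rearrange the density so that this piece lies in $g(Q_a)$ and the rest lies outside $g(Q_a)\cup g(Q_b)$. Then apply $f$. Flattening the image of the piece to height $\lambda h$ costs at most $2\eta w$ in $L^1$. Adjusting its volume to restore the mass $w$ costs at most another $2\eta w$.

Cut a level set into finitely many such pieces and treat them in turn. Its height is multiplied by $\lambda$ and its mass is unchanged. The total error is at most $4\eta$ in the pseudometric $\inf_{g'\in G}\|p-g'q\|_1$. As $\eta$ is arbitrary, this change of height preserves the class.

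Finitely many such changes make all heights equal to $1$. Every simple density is thus equivalent to the uniform density on the unit cube, and $G$ is universal. □

### E. Proof of Theorem 3

We use the following fact. Let $F:C_0\to\mathbb R$ be continuous, not identically zero, and real analytic on every finite-dimensional affine subspace. Then $F(u)\ne0$ almost surely for a random reweighting $u$.

To see this, let $E_n$ be the event that $u+\mathrm{span}(\phi_1,\dots,\phi_n)$ meets the nonempty open set $\{F\ne0\}$. Since the span of all the $\phi_l$ is dense, some $E_n$ occurs. The event $E_n$ depends only on $(\theta_l)_{l>n}$. Given these coefficients, $F(u)$ is on $E_n$ a nonzero analytic function of $(\theta_1,\dots,\theta_n)$, so it vanishes with probability zero. A union over $n$ proves the fact.

*Assumption 3) persists.* Fix an edge $j\to i$. Among pairs $x,x'$ of parent values that differ only in coordinate $j$, those with $g_{i,x}\gamma_i\ne g_{i,x'}\gamma_i$ have positive measure. For such a pair, choose a set $B$ to which the two densities give different masses. Apply the fact to

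$$F(u)=\int e^u\gamma_i\,\big(\mathbf 1_B\circ g_{i,x}-\mathbf 1_B\circ g_{i,x'}\big),$$

which is nonzero at $u=0$. The two conditional densities almost surely remain different. By Fubini's theorem, the edge almost surely still satisfies 3). This event depends only on $u_i$.

*The normalized Vcd varies at non-sinks.* Let $i$ be a non-sink of an ancestral set $A$, and condition on all $u_l$ with $l\ne i$. The model with these reweightings and with $u_i=0$ almost surely satisfies 1)–3). Define $\pi_z$ for this model as in Appendix C. These densities are positive. They are also bounded, because $\gamma_i$ and all $k_c$ are bounded. As shown there, $\pi_z\ne\pi_{z'}$ for a set of pairs of positive measure.

Fix such a pair $p_0=\pi_z$, $p_1=\pi_{z'}$, and put $F(u)=\kappa(T_up_0)-\kappa(T_up_1)$. This function is continuous, and it is analytic on finite-dimensional affine subspaces. Suppose that it vanishes on $C_0$. By dominated convergence, it then vanishes at every bounded measurable $u$. Writing $I_k(f)=\int f^k$ and $w=e^u$, we get

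$$I_1(wp_0)\,I_3(wp_0)\,I_2(wp_1)^2=I_1(wp_1)\,I_3(wp_1)\,I_2(wp_0)^2. \tag{18}$$

For any bounded $w$, the two sides evaluated at $w+c$ are polynomials in $c$ that agree for large $c$. So (18) holds for all bounded $w$, including those that change sign.

Choose sets $B\subset\{p_1>p_0\}$ and $B'\subset\{p_1<p_0\}$ of equal, finite, positive volume, on which $p_0$ is bounded away from zero. For $w=(\mathbf 1_B-\mathbf 1_{B'})/p_0$, the left side of (18) is zero and the right side is positive. Hence $F$ is not identically zero, and $F(u_i)\ne0$ almost surely.

By Fubini's theorem, with probability one $\kappa(T_{u_i}\pi_z)$ is not almost everywhere constant in $z$. The conditional density of $X_i$ is $g_zT_{u_i}\pi_z$, which has the same value of $\kappa$. At a sink, the value is the constant $\kappa(T_{u_i}\gamma_i)$. This proves (8).

Finally, (17) and Lemma 2 give $V_A(i)>0$ at every non-sink. The $W$-scores in Definition 3 are positive by 2) and 3). So $\Gamma>0$ almost surely. □
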